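# Exact Classification with Two-Layer Neural Nets after Small Deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a bounded polyhedral set in $\mathbb R^n$ must be deformed before it is exactly the decision region of a two-layer network of McCulloch–Pitts units. An arbitrarily small isotopy always suffices, whatever the singularities of the set. The boundary area which a small alteration must affect is twice the minority area of the inconsistent hyperplanes, and this bound is sharp. For sets in general position the two conclusions can be combined: up to an isotopy affecting arbitrarily little area, Gibson's planar characterisation of realisable sets holds in every dimension. Consequently, two-layer networks can reproduce the topology of any smooth decision boundary while approximating its area and, in the mean, its normals.

## 1. INTRODUCTION

A two-layer network of McCulloch–Pitts units classifies $x\in\mathbb R^n$ by the sign of a function

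$$g(x)=\sum_{i=1}^m a_i f(\mathbf w_i\cdot x+b_i),$$

where $f(s)=1$ for $s\ge0$ and $f(s)=0$ otherwise. Write $F_n$ for the space of these functions. A set $S$ is *realisable* if some $g\in F_n$ is positive almost everywhere on $S$ and negative almost everywhere off $S$.

Gibson [1] proved that a bounded polyhedral subset of $\mathbb R^2$, with bounding lines in general position, is realisable unless one of those lines is inconsistent, that is, unless the set lies on different sides of it at different places. He observed that an unrealisable planar set can therefore be repaired by moving its lines slightly. He also showed that his characterisation fails in $\mathbb R^3$. His counterexample survives every small movement of its planes (Example 12), so the repair fails too. We ask whether some other repair is possible. *Can every polyhedral set be deformed into a realisable one without changing its topology, and how much of its boundary must be given up?*

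The approximation theorems do not answer this. Every continuous function on a compact set is a uniform limit of members of $F_n$ [2], but uniform closeness controls neither the topology nor the area of a decision boundary. With smooth activation functions one can approximate derivatives as well [3], and for rectifier units there is a theory of transversality [4]. A threshold unit, however, has the same jump along its whole hyperplane, so a unit introduced to make one face disturbs the boundary in distant places.

Work on exact realisation has kept the set fixed. Realisable classes built from nested convex sets are described in [5–7]. Non-local planar obstructions were found in [8], the $n$-dimensional problem was studied in [9], and the complexity of recognition in [10]. With a second hidden layer every polyhedral set can be realised [11]. We know of no earlier result which controls the isotopy type or the boundary area of a two-layer threshold approximation to a general set.

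We show that topology presents no obstruction in any dimension, and we determine the exact cost in area. Our main result restores Gibson's characterisation for all $n$, provided that a deformation of arbitrarily small area is allowed near the flats of codimension two. An example shows that this allowance is needed.

## 2. REALISABLE DEFORMATIONS OF BOUNDED SUBSETS OF $\mathbb R^n$

Throughout, $n\ge2$, $B(S)$ is the boundary of $S$, and *area* means $(n-1)$-dimensional measure. A *region* is a finite union of compact $n$-dimensional convex polytopes.

**Definition 1.** The *essential hyperplanes* $H_1,\dots,H_k$ of a region $S$ are those meeting $B(S)$ in positive area. They divide $\mathbb R^n$ into closed *cells*, and $S$ is a union of cells. We say that $S$ is in *general position* if no $n+1$ of them have a common point.

Write $H_i=\{\ell_i=0\}$, where $\ell_i$ is affine with unit gradient $\mathbf n_i$. Let $a_i^\pm$ be the area of the part of $B(S)\cap H_i$ near which $S$ coincides with $\{\pm\ell_i\ge0\}$. Choose the sign of $\ell_i$ so that $a_i^+\ge a_i^-$. Then $H_i$ is *inconsistent* if $a_i^->0$, and we put

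$$\mu(S)=\sum_{i=1}^k a_i^-.$$

**Definition 2.** An *isotopy* is a continuous family of homeomorphisms $\Phi_s$ of $\mathbb R^n$, $0\le s\le1$, with $\Phi_0$ the identity. It *carries* $S$ onto $\Phi_1(S)$, and is *supported* in $U$ if it fixes every point outside $U$. For regions $S$ and $R$ we put

$$\delta(S,R)=\operatorname{area}\big(B(S)\,\triangle\,B(R)\big).$$

**LEMMA 3** ([1, Lemma 3]). *A realisable region has no inconsistent hyperplane.*

Our main result is a converse valid in all dimensions.

**THEOREM 4.** *Let $S\subset\mathbb R^n$ be a region in general position. The following are equivalent.*

(i) *No essential hyperplane is inconsistent.*

(ii) *For every $\varepsilon>0$ there is an isotopy carrying $S$ onto a realisable region $R$ with $\delta(S,R)<\varepsilon$, and supported within distance $\varepsilon$ of both $B(S)$ and $\bigcup_{i\ne j}H_i\cap H_j$.*

Topology and area can each be treated without any hypothesis on $S$.

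**THEOREM 5.** *For every region $S$ and every $\varepsilon>0$, some isotopy which moves no point further than $\varepsilon$ carries $S$ onto a realisable region.*

**THEOREM 6.** *Let $S$ be any region.*

(a) *For every $\varepsilon>0$ there is a realisable region $R\supset S$, lying within $\varepsilon$ of $S$, with $\delta(S,R)<2\mu(S)+\varepsilon$ and $\operatorname{area}B(R)<\operatorname{area}B(S)+\varepsilon$.*

(b) *If $R_j$ are realisable regions and the volume of $S\triangle R_j$ tends to zero, then $\liminf\delta(S,R_j)\ge2\mu(S)$.*

**COROLLARY 7.** *Let $\Omega\subset\mathbb R^n$ be a compact domain with smooth boundary, and let $\varepsilon>0$. An isotopy supported within $\varepsilon$ of $B(\Omega)$ carries $\Omega$ onto a realisable region $R$ with*

$$|\operatorname{area}B(R)-\operatorname{area}B(\Omega)|<\varepsilon .$$

*Outside a set of area $\varepsilon$, the inner normal of $R$ is within $\varepsilon$ of that of $\Omega$ at the nearest point of $B(\Omega)$.*

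We prove Theorems 5 and 6 first. The following observation is the basis of the nested constructions in [5–7].

**LEMMA 8.** *If $A$ is realisable and $P$ is a closed half-space, then $A\cup P$ and $A\cap P$ are realisable.*

*Proof.* If $g$ realises $A$ and $M>\sup|g|$, use $g+M1_P$ and $g-M(1-1_P)$. ∎

*Proof of Theorem 5.* We fold $S$ until all its faces are nearly horizontal, and then bend it slightly so that they lie on nested convex surfaces. The folding is in the spirit of wrinkling [12]. The bending uses the fact that a piecewise affine function is a difference of convex ones [13].

Choose orthonormal coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which each $H_i$ is the graph of an affine function of $x$. Let $C=C'\times[c_0,c_m]$ contain $S$ in its interior, where $C'$ is a cube centred at $0$. The $H_i$ cut $C$ into a complex of convex polytopes. Let $c_0<\dots<c_m$ be the heights of its vertices.

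While $t$ stays in one interval $(c_{j-1},c_j)$, the section of the complex at height $t$ has a fixed combinatorial type, and its vertices move affinely with $t$. For $t,t'$ in that interval, matching barycentric subdivisions gives a homeomorphism $h_{t,t'}$ of $C'$ which takes the section of each face at height $t$ onto its section at height $t'$. Extend it by

$$h_{t,t'}(\lambda b)=\lambda\,h_{t,\;t+(2-\lambda)(t'-t)}(b),\qquad b\in B(C'),\quad 1\le\lambda\le2,$$

and by the identity outside $2C'$. It depends continuously on $(t,t')$ and moves points by at most $L|t-t'|$, for some constant $L$.

*Folding.* Fix $\eta>0$ and a finite set $T\subset[c_0,c_m]$ with gaps at most $\eta$, containing every $c_j$ and at least two points of each $(c_{j-1},c_j)$. For every $\Lambda>0$ there is a continuous function $\zeta$, equal to the identity outside $[c_0,c_m]$, such that

(i) $\zeta$ fixes each $c_j$, maps each $(c_{j-1},c_j)$ into itself, and satisfies $|\zeta(y)-y|\le2\eta$;

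(ii) $[c_0,c_m]$ divides into finitely many intervals, on each of which $\zeta$ is affine, has slope of modulus at least $\Lambda$, and has both end values in $T$.

To construct it, let $t_1<\dots<t_p$ be the points of $T$ in $(c_{j-1},c_j)$. Take $y_1$ just above $c_{j-1}$, $y_p$ just below $c_j$, and $y_i=t_i$ otherwise. Put $\zeta(y_i)=t_i$. Let $\zeta$ be affine on the two end intervals, and on $[y_i,y_{i+1}]$ let it traverse $[t_i,t_{i+1}]$ a large odd number of times.

For $y$ in any of the intervals $(c_{j-1},c_j)$, define

$$\Phi_s(x,y)=\big(h_{y,\,(1-s)y+s\zeta(y)}(x),\;y\big),$$

and let $\Phi_s$ be the identity at other heights. The displacement is at most $L|\zeta(y)-y|$, so $\Phi_s$ is continuous at the heights $c_j$. It is bijective and is the identity outside a compact set. Hence it is an isotopy. It moves points by at most $2L\eta$ and carries $S$ onto

$$S'=\{(x,y):(x,\zeta(y))\in S\}.$$

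*Bending.* Let $\mathcal P$ consist of the affine functions whose graphs are the $H_i$, together with the constants in $T$. Put

$$w(x)=\sum_{\{p,p'\}\subset\mathcal P}|p(x)-p'(x)|.$$

Note that $w$ does not depend on $\Lambda$. If a continuous function $u$ agrees at each point with some member of $\mathcal P$, then $w\pm u$ are convex. Indeed, where $u$ changes from $p$ to $p'$ along a line, the slope of $w$ increases by at least twice the modulus of the change in the slope of $u$.

For $t<t'$ in $T$, list the pieces into which the $H_i$ cut the slab $t<y<t'$, in increasing order of the number of hyperplanes below them. Every vertical line meets the pieces in this order. Let $u_j(x)$ be $t$ plus the total thickness of the first $j$ pieces over $x$. Then $t=u_0\le\dots\le u_r=t'$ are functions of the kind just considered, and each layer $\{u_{j-1}<y<u_j\}$ lies inside or outside $S$.

Pull these layers back through each affine piece of $\zeta$. Their bounding graphs have the form $y=\text{const}+u_j/\lambda$ with $|\lambda|\ge\Lambda$, so the shear

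$$(x,y)\mapsto(x,\;y+w(x)/\Lambda)$$

makes all of them convex. Their epigraphs are then nested convex polyhedra $E_0\supset\dots\supset E_N$. Up to a null set, the image $R$ of $S'$ is a union of some of the layers $E_{j-1}\setminus E_j$.

Start from the empty set. For $j=N,\dots,1$, take the union with the complement of $E_j$ if the layer $E_{j-1}\setminus E_j$ belongs to $R$, and intersect with $E_j$ otherwise. Finally intersect with $E_0$. The result is $R$, which is therefore realisable by Lemma 8.

Let $M=\max_{C'}w$. The isotopy $(x,y)\mapsto(x,\,y+s\min(w(x),M)/\Lambda)$ carries $S'$ onto $R$. The total displacement is at most $2L\eta+M/\Lambda$. Choose first $\eta$ and then $\Lambda$ to make this less than $\varepsilon$. ∎

Folding may add a great deal of area. To avoid this we keep the original faces and let each hyperplane protrude from $S$ as a short thin fin, using a folded set only to end the fins. Thin strips along the essential hyperplanes, and correction by a continuous function, both come from [1, Theorem 4 and Proposition 5].

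**PROPOSITION 9.** *Let $S,N_1,\dots,N_k$ be regions, each in the interior of the next, where $k$ is the number of essential hyperplanes of $S$. Suppose that one realisable set $A$ coincides with $N_j$ near $B(N_j)$ for every $j$. For $\theta>0$, let $q(x)$ count the strips $\{0\le\ell_i\le\theta\}$ containing $x$. Then*

$$R_\theta=S\cup\bigcup_{j=1}^k\big(N_j\cap\{q\ge j\}\big),\tag{2.1}$$

*with any lower-dimensional pieces discarded, is realisable.*

*Moreover, for each $\varepsilon>0$ there is $\eta>0$, depending only on $S$ and $\varepsilon$, such that if $N_k$ lies within $\eta$ of $S$, then for all sufficiently small $\theta$,*

$$\operatorname{area}\big(B(R_\theta)\setminus B(S)\big)<\mu(S)+\varepsilon,\qquad
\big|\operatorname{area}\big(B(S)\setminus B(R_\theta)\big)-\mu(S)\big|<\varepsilon.\tag{2.2}$$

*Proof.* Realise $A$ by $g\in F_n$, scaled so that $0<\gamma\le|g|\le\frac14$ almost everywhere. Take thin disjoint neighbourhoods $W_j$ of $B(N_j)$ in which $A$ coincides with $N_j$. Choose continuous functions $\chi_j$ with values in $[0,1]$, equal to $1-1_{N_j}$ outside $W_j$, at most $\frac12$ on $N_j$, and at least $\frac12$ off $N_j$.

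Put $h_0=-\frac12-\sum_j\chi_j$, and let $\nu(x)$ count the $N_j$ not containing $x$. Considering separately $W_j\cap N_j$, $W_j\setminus N_j$ and the remaining points gives

$$-\nu-1+\gamma\le h_0+g\le-\nu-\gamma\quad\text{a.e.}$$

Thus $q+h_0+g$ is at least $\gamma$ where $q>\nu$, and at most $-\gamma$ elsewhere. The set $\{q>\nu\}$ is the union over $j$ in (2.1).

Define the *core* of a cell by replacing each of its inequalities $\ell_i\ge0$ by $\ell_i\ge\theta$, keeping those of the form $\ell_i\le0$. The cores are disjoint closed sets which cover $\{q=0\}$. Hence there is a continuous $h_1\ge0$ which equals $1$ on the cores of the cells of $S$, and vanishes on the other cores and outside $N_1$.

Almost everywhere, $q+g+h_0+h_1$ is at least $\gamma$ on $R_\theta$ and at most $-\gamma$ off it. Now $q\in F_n$, and by [2] we can approximate $h_0+h_1$ by a member of $F_n$ to within $\gamma/2$ on a box containing $N_k$. Intersecting with the box, by Lemma 8, realises $R_\theta$.

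For the areas, let $Z=\{x:0<d(x,S)\le\eta\}$. The set $B(R_\theta)\setminus B(S)$ is covered by the sets

$$H_i\cap Z,\qquad\{\ell_i=\theta\}\cap Z,\qquad B(N_j)\cap\{0<\ell_i<\theta\}.$$

As $\theta\to0$, the area of the third tends to zero. For almost every $p\in H_i$, if $p+\theta\mathbf n_i\in Z$ for arbitrarily small $\theta$, then $p$ lies in $Z$ or in the part of $B(S)$ measured by $a_i^-$. The area of the second set therefore has upper limit at most $a_i^-+\operatorname{area}(H_i\cap Z)$. Since $\operatorname{area}(H_i\cap Z)\to0$ as $\eta\to0$, the first inequality follows.

Finally, consider a point of $B(S)$ lying on just one $H_i$. If it is counted by $a_i^-$, it is interior to $R_\theta$. If it is counted by $a_i^+$, it lies in $B(R_\theta)$ for all small $\theta$. This gives the second inequality. ∎

*Proof of Theorem 6.* (a) Let $M_j=S+[-jt,jt]^n$ with $t>0$ small. Apply Theorem 5, with displacement less than $t$, to the closure of $\bigcup_{j=1}^k(M_{2j}\setminus M_{2j-1})$. The images $N_j$ of the sets $M_{2j}$ satisfy the hypotheses of Proposition 9, and (2.2) gives both estimates.

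(b) By Lemma 3, the faces of $R_j$ in $H_i$ all have the same orientation. Pass to a subsequence attaining the lower limit along which these orientations do not depend on $j$. Let $W$ be the part of $B(S)$ having the opposite orientations, so that $\operatorname{area}W\ge\mu(S)$.

Choose a compact $W'\subset W$ of nearly full area which avoids all intersections of two essential hyperplanes. Short normal segments of a fixed length, centred at the points $p\in W'$, are disjoint and meet $B(S)$ only at their centres. By Fubini's theorem, except for a set of $p$ whose area tends to zero, the inner half of the segment meets the interior of $R_j$ and the outer half meets its exterior.

If $p\notin B(R_j)$, such a segment contains two points of $B(S)\triangle B(R_j)$, namely $p$ and a crossing of $B(R_j)$. For almost every $p\in B(R_j)$ the orientation at $p$ is reversed, which forces a further crossing on each side of $p$. Again there are two points. Orthogonal projection does not increase area, so $\liminf\delta(S,R_j)\ge2\operatorname{area}W'$. ∎

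To prove Theorem 4 we must end the fins without changing the topology. Call $v$ a *rising direction* for a Lipschitz function $G(x,s)$ at a point if, for some $c>0$,

$$G(x+tv,s)\ge G(x,s)+ct$$

for all nearby $(x,s)$ and all small $t>0$. Rising directions form an open convex cone. If $G$ is built from finitely many functions by maxima and minima, then at a zero of $G$ any common rising direction of the constituents vanishing there is a rising direction of $G$. The next lemma is a version of the standard isotopy argument for regular level sets.

**LEMMA 10.** *Let $C$ be a box. Let $G$ be Lipschitz on $C\times[0,1]$ and negative on $B(C)\times[0,1]$, with a rising direction at every zero. Put $A_s=\{G(\cdot,s)\ge0\}$. Then an isotopy carries $A_0$ onto $A_1$. It may be supported in any open set $U$ containing the closure of $\bigcup_s(A_s\triangle A_0)$.*

*Proof.* Fix $s_0$ and let $Z$ be the zero set of $G(\cdot,s_0)$. A partition of unity gives a smooth vector field along which $G(\cdot,s)$ increases at a definite rate near $Z$, for all $s$ near $s_0$. Its flow identifies a neighbourhood of $Z$ with $Z\times[-r,r]$.

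For $s$ close enough to $s_0$, the zero set of $G(\cdot,s)$ is the graph of a continuous function $t_s:Z\to(-r,r)$, and no sign changes outside this collar. Slide each fibre piecewise linearly, fixing its ends and taking $0$ to $t_s(z)$. This carries $A_{s_0}$ onto $A_s$. A fibre which moves meets $A_s\triangle A_{s_0}$, so it lies in $U$ if $r$ is small. Finitely many such steps cover $[0,1]$. ∎

**PROPOSITION 11.** *Let $\psi$ be smooth, and equal to a negative constant outside a compact subset of the interior of a box $C$. Suppose that at each zero $x$ of $\psi$, the gradient $\nabla\psi(x)$ is not in the span of the normals of the $H_i$ through $x$. Then there is a Lipschitz family $\psi_s$ on $C\times[0,1]$, as uniformly close to $\psi$ as we please, such that*

(i) *$\psi_0=\psi$, and $\{\psi_1\ge0\}$ is a realisable region;*

(ii) *at every zero $(x,s)$ there is a rising direction parallel to all the $H_i$ through $x$.*

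*Proof.* Let $X$ range over the nonempty intersections of the $H_i$, including $\mathbb R^n$. Each $M_X=X\cap\{\psi=0\}$ is a compact smooth hypersurface in $X$, possibly empty.

For almost every $o$, the function $\rho(x)=|x-o|^2$ has only nondegenerate critical points on each $M_X$ [14, Theorem 6.6], and $d(\rho|_X)$ does not vanish on $M_X$. Add a $C^2$-small function, constant near each of these finitely many critical points, so that distinct critical points have distinct values. The Hessian of $\rho$ remains uniformly positive definite. Fix $\Lambda$ such that $\Lambda\rho\pm\psi$ are strictly convex.

At a critical point $p$ on $M_X$ we have $d\rho=\lambda_p\,d\psi$ on $X$, with $\lambda_p\ne0$. If $p$ is critical for two flats, restriction to their intersection shows that they give the same $\lambda_p$.

Call $x\in X$ *polar* if $d\rho$ is a multiple of $d\psi$ on $X$ at $x$. By nondegeneracy and the implicit function theorem, the polar points with $|\psi|$ small form short arcs, one through each critical point $p$, parametrised by $\psi$. Since $d\rho/d\psi=\lambda_p$ at $p$, on such an arc we have

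$$\lambda_p\,\psi(x)\,(\rho(x)-\rho(p))>0\qquad(x\ne p).\tag{2.3}$$

Fix disjoint intervals $J_p$ centred at the values $\rho(p)$. Choose a continuous piecewise affine function $\sigma$ with slopes $\pm\Lambda$, very small on $\rho(C)$, such that

$$\lambda_p\,\sigma(r)\,(r-\rho(p))\le0\qquad(r\in J_p).\tag{2.4}$$

For example, take $\sigma(r)=\pm\Lambda\,d(r,\Gamma)$, where $\Gamma$ is a fine finite set containing the centres and ends of the $J_p$, and choose the sign on each gap. Near $\rho(p)$ the slope of $\sigma$ is $-\Lambda\operatorname{sgn}\lambda_p$.

We claim that the family $\psi-s\sigma(\rho)$ satisfies (ii). Let $x$ be a zero and $X$ the smallest flat containing it. If $x$ is not polar, choose $v$ parallel to $X$ with $d\rho(v)=0<d\psi(v)$. This is a rising direction because $\sigma$ is Lipschitz. If $x$ is polar, then (2.3) and (2.4) force $x=p$. There the function is smooth, and its differential on $X$ is $(1+s\Lambda|\lambda_p|)\,d\psi\ne0$.

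Next approximate $\Lambda\rho+\psi$ and $\Lambda\rho-\psi$ by maxima $\alpha$ and $\beta$ of finitely many of their tangent affine functions. Both values and gradients can be made uniformly close on $C$. Put

$$\tilde\psi=\frac{\alpha-\beta}2,\qquad\tilde\rho=\frac{\alpha+\beta}{2\Lambda},$$

and continue the family by moving $(\psi,\rho)$ linearly to $(\tilde\psi,\tilde\rho)$ in the expression $\psi-\sigma(\rho)$.

Property (ii) persists. Indeed, the zero set of $\psi-\sigma(\rho)$ is covered by finitely many balls, each meeting only the $H_i$ through its centre. On each ball there is a vector $v$, parallel to those $H_i$, with $(\nabla\psi-\kappa\nabla\rho)\cdot v\ge c>0$ for every slope $\kappa$ taken by $\sigma$ near the values of $\rho$ on the ball. These strict inequalities survive a sufficiently close approximation.

It remains to realise $\{\tilde\psi\ge\sigma(\tilde\rho)\}\cap C$. Let $L_1,\dots,L_N$ be the affine pieces of $\sigma$ from left to right. Since $\sigma$ is $\Lambda$-Lipschitz, it is obtained from $L_1$ by successively taking the maximum with $L_j$ when $L_j$ increases, and the minimum when $L_j$ decreases. The required set is accordingly built by intersections with sets $\{\beta\le\text{const}\}$ and unions with sets $\{\alpha\ge\text{const}\}$. The former are intersections of half-spaces and the latter are unions of half-spaces, so Lemma 8 applies. ∎

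*Proof of Theorem 4.* Theorem 6(b) shows that (ii) implies (i). Assume (i).

The normals $\mathbf n_i$ span $\mathbb R^n$, since $S$ is bounded. Hence essential hyperplanes with a common point have independent normals: otherwise further ones could be added to give more than $n$ through a point. It follows that, for some $\eta_0>0$, the hyperplanes within $\eta_0$ of any point have independent normals.

Let $\eta$ be much smaller than $\eta_0$, and put $J(x)=\{i:|\ell_i(x)|<\eta\}$. By moving $x$ a distance $O(\eta)$ we can give the $\ell_i$, $i\in J(x)$, arbitrary signs without changing the other signs. Membership of $S$ thus defines a Boolean function of these $|J(x)|\le n$ signs. It is increasing, because cells differing in one sign share a face and no $H_i$ is inconsistent.

Choose a smooth function $\tau$ with $\tau(t)+\tau(-t)=1$, with $\tau=0$ on $(-\infty,-\eta]$, and with $\tau'>0$ on $(-\eta,\eta)$. Define

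$$\varphi(x)=\sum_{\epsilon}\prod_{i=1}^k\tau(\epsilon_i\ell_i(x)),$$

where $\epsilon$ ranges over the sign vectors of the cells of $S$. This is the mean of the Boolean function when the signs are chosen independently, the $i$th being positive with probability $\tau(\ell_i(x))$. Therefore $\varphi\ge2^{-n}$ on $S$, $\varphi\le1-2^{-n}$ off the interior of $S$, and $\varphi$ vanishes beyond distance $O(\eta)$ from $S$. Also

$$\nabla\varphi(x)=\sum_{i\in J(x)}\pi_i\mathbf n_i,\qquad\pi_i\ge0,$$

with $\pi_i>0$ exactly when the Boolean function depends on the $i$th sign. Where $\varphi(x)>0$ we have two further facts:

(A) if $x$ is not interior to $S$, then $\pi_i>0$ for some $i$ with $\ell_i(x)\le0$;

(B) if $x\notin S$, then $\pi_i>0$ for some $i$ with $\ell_i(x)<0$.

Indeed, an increasing Boolean function which is not identically zero equals $1$ when all the signs on which it depends are positive. Failure of (A) would thus put every cell containing $x$ in $S$, and failure of (B) would put at least one such cell in $S$.

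*The ends of the fins.* Choose $2^{-n}>b_1>c_1>\dots>b_k>c_k>b_{k+1}=0$ and put

$$\psi=-\prod_{j=1}^k(\varphi-b_j)(\varphi-c_j).$$

By (B) and the independence of the normals, Proposition 11 applies to $\psi$. Using the resulting family, define

$$G_j(x,s)=\max\Big\{\varphi-\tfrac{b_j+c_j}2,\ \min\Big(\psi_s,\ \varphi-\tfrac{c_j+b_{j+1}}2\Big)\Big\}.$$

If $\psi_s$ is close enough to $\psi$, then $G_j$ coincides with $\psi_s$ near each of its zeros, and these zeros lie outside $S$. We have $\{G_j(\cdot,0)\ge0\}=\{\varphi\ge c_j\}$.

The regions $N_j=\{G_j(\cdot,1)\ge0\}$ satisfy the hypotheses of Proposition 9, with $A=\{\psi_1\ge0\}$. Since $\mu(S)=0$, choosing first $\eta$ and then $\theta<\eta$ small makes $R_\theta$ realisable with $\delta(S,R_\theta)<\varepsilon$.

*The isotopy.* Let $d_S$ be the signed distance to $B(S)$, positive inside $S$. At $x\in B(S)$, it rises along any $v$ having $\mathbf n_i\cdot v>0$ for all $H_i$ through $x$. This is because, by monotonicity, small translations in all directions near $v$ map $S$ locally into itself.

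Let $e_j$ be the $j$th largest of the functions $\min(\ell_i,\theta-\ell_i)$, so that $\{e_j\ge0\}=\{q\ge j\}$. We apply Lemma 10 twice to

$$G=\max\Big\{d_S,\ \max_j\min(e_j,K_j)\Big\},$$

with different families $K_j$. No zero of $G$ is interior to $S$.

First let $K_j=\varphi-c_j(s)$, where $c_j(s)$ decreases linearly from $1-2^{-n-1}$ to $c_j$. Initially $\{G\ge0\}=S$. At a zero $x$, choose $v$ so that, for $i\in J(x)$,

$$\mathbf n_i\cdot v=1\ \text{ if }\ell_i(x)\le0,\qquad\mathbf n_i\cdot v=-\kappa\ \text{ if }\ell_i(x)>0,$$

where $\kappa>0$. Each of $d_S$, $\ell_i$ and $\theta-\ell_i$ which vanishes at $x$ rises along $v$. By (A), so does each vanishing $K_j$ when $\kappa$ is small.

Secondly let $K_j=G_j$. This family of sets starts where the first ended, and finishes at $R_\theta$. At a zero where no $G_j$ vanishes, use the same $v$. Where some $G_j$ vanishes, $d_S$ does not. By Proposition 11(ii) and compactness, if $\theta$ is small enough then at every such point $\psi_s$ has a rising direction parallel to all the $H_i$ within distance $\theta$. Their normals are independent, so a slight tilt makes it a rising direction for the vanishing $\ell_i$ and $\theta-\ell_i$ as well.

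All sets in both families contain $S$. Any further point $x$ in them has $\varphi(x)>0$ and lies in a strip $\{0\le\ell_i\le\theta\}$. By (B), it also satisfies $-\eta<\ell_j(x)<0$ for some $j$, necessarily different from $i$. Thus $x$ is within $O(\eta)$ of both $B(S)$ and $H_i\cap H_j$. Lemma 10 gives an isotopy with the required support. ∎

*Proof of Corollary 7.* For small fixed $r$, the open balls of radius $r$ contained in $\Omega$ cover its interior. Take finitely many which cover all points at depth at least $\eta$. Replace each by a polytope inside it, so close to the ball that the interiors still cover those points and all face normals are within $\eta$ of radial. Perturb the face hyperplanes so that they are distinct and no $n+1$ meet.

The union $S$ of these polytopes is in general position. It has no inconsistent hyperplane, since each hyperplane bounds only one polytope. Its boundary lies within $\eta$ of $B(\Omega)$.

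A ball in $\Omega$ which touches $B(\Omega)$ is tangent to it. By compactness, the inner face normals at points of $B(S)$ therefore approach those of $\Omega$ uniformly as $\eta\to0$. Hence $B(S)$ is a normal graph over $B(\Omega)$ whose height and Lipschitz constant tend to zero. Its area tends to that of $B(\Omega)$, and sliding along the normals carries $\Omega$ onto $S$. Now apply Theorem 4 to $S$. ∎

*Remark.* The number of units needed to realise a fixed region is not bounded in terms of $k$, even in the plane [1]. The number needed to realise its isotopy type is polynomial in $k$ for fixed $n$. To see this, omit the folding in the proof of Theorem 5 and take $T=\{c_0,c_m\}$ and $\Lambda=1$. There are $O(k^n)$ convex graphs, each with $O(k^{2n-2})$ faces. A single shear, which need not be small, thus gives a region realised with $O(k^{3n-2})$ hidden units.

The following example shows that the allowance made in Theorem 4 is needed. It is the counterexample of [1, Section 3], with the argument put in local form.

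**EXAMPLE 12.** Let $S\subset\mathbb R^3$ be the union of the blocks

$$\{0\le x_1\le1,\ 0\le x_2\le\tfrac14,\ 0\le2x_3\le2-x_1\},$$
$$\{0\le x_1\le1,\ \tfrac34\le x_2\le1,\ 0\le2x_3\le1+x_1\}.$$

The planes $H_1,H_2$ of the two roofs meet in a line $X$ which crosses each roof in an open segment. No realisable set agrees with $S$ both near a point $p_1$ of the first segment and near a point $p_2$ of the second.

*Proof.* Suppose that $g$ realises such a set. Move $p_1,p_2$ slightly along $X$, so that any hyperplane of $g$ through either point contains $X$. Choose $v$, parallel to no hyperplane of $g$, with $\mathbf n_1\cdot v>0>\mathbf n_2\cdot v$. For small $t>0$,

$$g(p_1+tv)-g(p_1-tv)=g(p_2+tv)-g(p_2-tv),$$

since the same units contribute to both sides. The left side is positive and the right side negative. ∎

The configuration persists under small movements of the planes, and taking a product with a cube gives examples for every $n\ge3$. Any repair must therefore disturb a whole $(n-2)$-dimensional piece of the boundary. In particular, the flats of codimension two in Theorem 4 cannot be replaced by flats of codimension three.

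## 3. DISCUSSION

Theorem 5 shows that no topological property of a bounded region, or of its embedding, distinguishes two-layer from three-layer networks. This includes knotting, linking and arbitrary polyhedral singularities of the boundary.

Theorem 6 separates the known obstructions into two kinds. An inconsistent hyperplane has a definite cost in area. All other obstructions for bounded regions, including the twisted bow tie of [1], the critical cycles of [8] and Example 12, can be removed at arbitrarily small cost.

There is also a consequence for approximation. Every bounded set of finite perimeter is a limit in volume of bounded smooth sets whose perimeters converge to its own [15, Chapter 13]. By Corollary 7, the smooth sets may be replaced by realisable regions. Thus a criterion which adds a multiple of the boundary area to the error probability, for data with a density, has the same infimum over realisable regions as over all bounded sets of finite perimeter.

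Two questions are not settled here. We have controlled topology and area simultaneously only for consistent regions in general position and for smooth domains. We do not know whether the bound of Theorem 6(a) can always be reached by an isotopy. Also, the fins have little area but badly directed normals. We do not know whether, for $n\ge3$, the exceptional set in Corollary 7 can be made empty.
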